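# When Is Harker's Condition Necessary? Strongly Monotone Nash Games and Quasi-Variational Inequalities with Pointwise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harker's condition allows a quasi-variational inequality (QVI) to be solved through a variational inequality (VI). We ask whether a QVI can share the existence and convergence theory of strongly monotone VIs for any other reason. Fix a constraint map $L$ on $\mathbb R^m$ with closed convex values, lower semicontinuous on its nonempty compact set of fixed points. Impose it pointwise in $L^2$, or in each of $n$ replicas. We identify a constant $\lambda(L)$ that gives the critical conditioning of the operator. Below the threshold, the $L^2$ problem is always solvable, and $O(\log(n/\varepsilon))$ operator evaluations solve the replicated problem to accuracy $\varepsilon$. Above it, the $L^2$ problem can fail to have a solution, and deterministic methods need $n^c$ evaluations for some $c>0$.

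For constraints of a generalized Nash game whose feasible set is convex, or whose strategy sets have interior points, we deduce a converse to Harker's theorem. The $L^2$ problem is solvable for every strongly monotone Lipschitz operator if and only if the constraints coincide, on some nonempty closed convex set, with the shared constraint defined by that set. A similar converse holds for general QVIs under interiority assumptions. A six-dimensional example shows that it fails for general QVIs without them.

## 1 Introduction

A quasi-variational inequality differs from a variational inequality in that its constraint set moves with the unknown. A standard way to bring it within reach of monotone operator theory is to find a VI whose solutions solve it. Harker [9] gave a condition under which this is possible. Facchinei, Fischer and Piccialli [8] found such a VI for Rosen's games [18], in which the players share one convex constraint. Kulkarni and Shanbhag [12] showed that the second result follows from the first once the constraint map is suitably modified, and remarked that they knew of no other reduction. Further sufficient conditions were later given by Aussel and Sagratella [4].

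This paper concerns necessity. A strongly monotone Lipschitz VI has a solution in any Hilbert space, with no compactness assumption, and it can be solved at a linear rate that does not depend on the dimension. We determine which constraint maps $L$ pass these properties on to the QVI. The map $L$ is imposed at each of many dates, scenarios or markets, and the operator may couple them. We assume throughout that $L$ has closed convex values and is lower semicontinuous on its set of fixed points, which is nonempty and compact. There are three results.

1. We define a constant $\lambda(L)\in[1,\infty]$ and measure the conditioning of operators by a number $\rho\in(0,1)$. The pointwise QVI in $L^2$ is solvable for all operators of conditioning $\rho$ if $\rho\lambda(L)<1$. It is unsolvable for some such operator if $\rho\lambda(L)>1$ (Theorem 5).

2. Under any one of three regularity conditions, $\lambda(L)=1$ holds exactly when the modified form of Harker's condition holds. For games with a convex feasible set, or with strategy sets that have interior points, this means that the game contains a convex shared-constraint game (Theorem 9). For general QVIs some regularity is needed (Example 3).

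3. For $n$ replicas of $L$, the same threshold separates $O(\log(n/\varepsilon))$ operator evaluations from a lower bound of $n^c$ for deterministic methods (Theorem 11).

The closest earlier results are of three kinds. Nesterov and Scrimali [16] and Wachsmuth [20] prove existence and uniqueness when the constraint set moves slowly relative to the conditioning of the operator; [16] also proves linear convergence. These are sufficient conditions. Our threshold is exact for each individual map $L$, and it covers problems with many solutions. Other existence theorems in infinite dimensions, such as those of Kanzow and Steck [11], require weak continuity of the constraint map, which pointwise constraints usually lack. Finally, Bernasconi et al. [6] show that monotone QVIs with linear constraints are PPAD-hard as a class. Our lower bound is only polynomial, but it is unconditional and applies to every constraint map beyond the threshold.

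The main tool is a contraction of $L^2$, built without reference to $L$, that forces a Lipschitz structure on the range of any solution (Proposition 6).

Section 2 sets up the problem. Section 3 proves the existence threshold, and Section 4 proves the converse to Harker's theorem. Section 5 treats finite replicas, and Section 6 concludes. The lower bound on evaluations is proved in the Appendix.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$, $T_A(x)$ for the contingent cone of a set $A$, and $N_A(x)$ for the normal cone of a convex set. Given $L:\mathbb R^m\to2^{\mathbb R^m}$ and $G:\mathbb R^m\to\mathbb R^m$, the problem QVI$(L,G)$ is to find $x\in L(x)$ with $G(x)^T(y-x)\ge0$ for all $y\in L(x)$. When $L\equiv A$, this is VI$(A,G)$.

In a generalized Nash game, player $i\in\mathcal N$ chooses $x_i$ in a set $K_i(x^{-i})\subseteq\mathbb R^{m_i}$ that depends on the rival strategies $x^{-i}$. The constraint map of the game is $K(x)=\prod_iK_i(x^{-i})$. The constraints need not be shared.

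**Assumption 1** *The values of $L$ are closed and convex, and may be empty. The feasible set $Z=\{x\mid x\in L(x)\}$ is nonempty and compact. The restriction of $L$ to $Z$ is lower semicontinuous.*

This assumption is in force throughout. It implies that
$$\Gamma=\{(x,v)\mid x\in Z,\ v\in N_{L(x)}(x)\}$$
is closed.

Let $H=L^2([0,1];\mathbb R^m)$ and $F:H\to H$. The *pointwise QVI* asks for $x\in H$ with $x(\omega)\in L(x(\omega))$ a.e. such that
$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in H\text{ with }y(\omega)\in L(x(\omega))\text{ a.e.}$$
This is equivalent to
$$(x(\omega),-F(x)(\omega))\in\Gamma\quad\text{a.e.}\tag{1}$$
To obtain (1), let $y(\omega)$ be the projection of a rational point onto $L(x(\omega))$ on an arbitrary measurable set, and let $y=x$ elsewhere. All measurability facts that we use are in [17, Chapter 14].

For $\rho\in(0,1)$, let $\mathcal F_\rho$ be the class of operators on a given Hilbert space whose increments satisfy
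$$\|\Delta x-\Delta F\|\le\rho\|\Delta x+\Delta F\|.$$
With $a=(1+\rho^2)/(1-\rho^2)$, this reads $\|\Delta x\|^2+\|\Delta F\|^2\le2a\langle\Delta F,\Delta x\rangle$, or equivalently
$$\|\Delta F-a\Delta x\|\le\sqrt{a^2-1}\,\|\Delta x\|.\tag{2}$$
Hence $\bigcup_\rho\mathcal F_\rho$ is exactly the class of strongly monotone Lipschitz operators. For example, the gradient of a strongly convex function with condition number $\kappa>1$ lies, after scaling, in $\mathcal F_\rho$ with $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

We use Minty's change of variables [13]. By (2), the map
$$u\mapsto(w+au-F(u))/(1+a)\tag{3}$$
is a $\rho$-contraction, and its fixed point solves $u+F(u)=w$. So
$$\Phi(x+F(x))=x-F(x)\tag{4}$$
defines a $\rho$-Lipschitz map $\Phi$ on the whole space. Conversely, every $\rho$-Lipschitz $\Phi$ comes from some $F\in\mathcal F_\rho$: solve $w+\Phi(w)=2x$ and put $F(x)=w-x$. For $S\subseteq\mathbb R^m\times\mathbb R^m$, let $\widetilde S=\{(x+v,x-v)\mid(x,v)\in S\}$. Then (1) is solvable if and only if some $w\in H$ satisfies
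$$(\Phi(w)(\omega),w(\omega))\in\widetilde\Gamma\quad\text{a.e.}\tag{5}$$

**Definition 2 (Harker set)** *A nonempty closed convex set $A$ is a Harker set for $L$ if $x\in L(x)\subseteq x+T_A(x)$ for every $x\in A$.*

Harker [9] required $x\in L(x)\subseteq A$. Definition 2 is the version that is unchanged when $L$ is replaced, as in [12], by a map with the same QVI solutions for every $G$.

**Definition 3 (Nadler set)** *Let $\lambda\ge1$. A nonempty closed set $S\subseteq\Gamma$ is a $\lambda$-Nadler set if, for every $(z,w)\in\widetilde S$ and $z'\in\mathbb R^m$, there is $w'$ with*
$$(z',w')\in\widetilde S\quad\text{and}\quad|w'-w|\le\lambda|z'-z|.$$
*We write $\lambda(L)$ for the infimum of the $\lambda$ for which such a set exists, with $\inf\emptyset=\infty$.*

In other words, $\widetilde S$ is the graph of a Hausdorff-Lipschitz set-valued map, as in Nadler's fixed point theorem [14]. For $\lambda=1$, the inequality says that $(x'-x)^T(v'-v)\ge0$.

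**Lemma 4** *The following hold.*

(a) *The closure of a union of $\lambda$-Nadler sets is a $\lambda$-Nadler set. So is the intersection of a nested family of them. If $\lambda(L)<\infty$, the infimum is attained.*

(b) *A nonempty closed convex set $A$ is a Harker set if and only if, for every $G$, each solution of VI$(A,G)$ solves QVI$(L,G)$. If a Harker set exists, then $\lambda(L)=1$.*

(c) *If QVI$(L,x\mapsto x-z)$ has a unique solution $x(z)$ for every $z$, then $\lambda(L)$ is the Lipschitz constant of $z\mapsto2x(z)-z$.*

**Proof:** (a) For fixed $z'$, all candidates $w'$ lie in the compact set $2Z-z'$. The defining property therefore passes to closures and nested intersections. For each $\lambda>\lambda(L)$ there is thus a largest $\lambda$-Nadler set. These sets are nested, and the same compactness argument shows that their intersection is a $\lambda(L)$-Nadler set.

(b) Both conditions say that the graph of $N_A$ lies in $\Gamma$. For the first, take polar cones; for the second, take $G$ constant. That graph is maximal monotone, so it is a $1$-Nadler set.

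(c) Here $\widetilde\Gamma$ is the graph of $2x(z)-z$, and no proper subset of $\Gamma$ can be a Nadler set. The Lipschitz constant is at least $1$ because $Z$ is bounded. ∎

## 3 Existence without compactness

In finite dimensions, the theorems of Arrow and Debreu [2] and Chan and Pang [7] derive existence from continuity and compactness. Monotonicity plays no part in them. In $H$ the compactness is lost, and the next theorem says how much monotonicity replaces it.

**Theorem 5** *Suppose Assumption 1 holds, and let $\rho\in(0,1)$.*

(a) *If $\rho\lambda(L)<1$, the pointwise QVI has a solution for every $F\in\mathcal F_\rho$.*

(b) *If $\rho\lambda(L)>1$, it has no solution for some $F\in\mathcal F_\rho$.*

*In particular, it is solvable for every strongly monotone Lipschitz $F$ if and only if $\lambda(L)=1$.*

Part (a) is Nadler's iteration. The difficulty in (b) is that $\Gamma$ may be a large set with many branches, and every way of choosing among them must be excluded. The following proposition does this without using $\Gamma$.

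**Proposition 6** *Let $0<\rho<1$ and $\lambda>1/\rho$. There is a $\rho$-Lipschitz map $\Phi:H\to H$ with the following property. Let $y\in H$ be arbitrary, and let $\Sigma$ be the essential range of $(\Phi(y),y)$. Then for every $(z^\circ,w^\circ)\in\Sigma$ and $z'\in\mathbb R^m$, there is $w'$ with $(z',w')\in\Sigma$ and $|w'-w^\circ|\le\lambda|z'-z^\circ|$.*

The map shifts its output by a vector $\zeta$ on a small random set. If $y$ reacts there by at least $\lambda|\zeta|$, it shifts the output on a second random set, and so on. By Bessel's inequality, the reaction must eventually be smaller. This chain is modelled on Kakutani's fixed-point-free shift [10]. We must run countably many such tests at once, with almost no increase in the Lipschitz constant.

**Proof:** Identify $[0,1]$, as a measure space, with $\Omega=[0,1]^{\mathbb N}$ under the product measure $\mathbb P$. Choose $\rho_1\in(1/\lambda,\rho)$ and put
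$$\delta=\lambda-1/\rho_1,\qquad h(s)=\min\{1,\rho_1(s-\delta)_+\}.\tag{6}$$
The function $h$ is $\rho_1$-Lipschitz, vanishes for $s\le\delta$, and equals $1$ for $s\ge\lambda$. Let $\epsilon\in(0,1)$ be small, and put $\epsilon_j=2^{-j}\epsilon$.

*Step 1. Construction.* Enumerate as $(E_j,w_j,\zeta_j)$, $j\ge1$, all triples with the following properties:

- $E_j$ lies in the countable algebra generated by the sets $\{\omega_i\le r\}$, $r\in\mathbb Q$, and $e_j:=\mathbb P(E_j)>0$;
- $w_j,\zeta_j\in\mathbb Q^m$ and $\zeta_j\ne0$.

An *index* is a triple $\beta=(j,t,\ell)$ with $j,t\ge1$ and $\ell\ge0$. Its successor is $\beta^+=(j,t,\ell+1)$. Assign distinct coordinates $i(\beta)$ to the indices so that $E_j$ does not depend on the coordinate $i(j,t,\ell)$. Define
$$p_\beta=\frac{2^{-j-t}e_j}{1+|\zeta_j|^2},\qquad B_\beta=E_j\cap\{\omega_{i(\beta)}\le p_\beta\},\qquad\pi_\beta=\mathbb P(B_\beta)=e_jp_\beta,$$
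$$\phi_\beta=\frac{1_{B_\beta}}{\sqrt{\pi_\beta}},\qquad\psi_\beta=\frac{1_{B_\beta}-p_\beta1_{E_j}}{\sqrt{\pi_\beta}}.$$
For fixed $j$, the functions $\psi_\beta$ are orthogonal and have norm at most $1$.

Put $\sigma_\beta=p_\beta/e_j$, and $\sigma(I)=\sum_{\beta\in I}\sigma_\beta$ for a set $I$ of indices. Distinct indices satisfy $\mathbb P(B_\beta\cap B_{\beta'})\le p_\beta p_{\beta'}$, so $\langle\phi_\beta,\phi_{\beta'}\rangle\le\sqrt{\sigma_\beta\sigma_{\beta'}}$. Therefore
$$\Big\|\sum_{\beta\in I}|\alpha_\beta|\phi_\beta\Big\|^2\le(1+\sigma(I))\sum_{\beta\in I}\alpha_\beta^2\tag{7}$$
for all real $\alpha_\beta$. By duality, and since $\|\phi_\beta-\psi_\beta\|^2=p_\beta\le\sigma_\beta$, every scalar $f\in L^2$ satisfies
$$\Big(\sum_{\beta\in I}\langle|\psi_\beta|,|f|\rangle^2\Big)^{1/2}\le\Big(\sqrt{1+\sigma(I)}+\sqrt{\sigma(I)}\Big)\|f\|.\tag{8}$$

For $y\in H$, define
$$c_\beta(y)=\langle\psi_\beta,|y-w_j|\rangle=\sqrt{\pi_\beta}\,\Big(\mathbb E\big[|y-w_j|\,\big|\,B_\beta\big]-\mathbb E\big[|y-w_j|\,\big|\,E_j\big]\Big),$$
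$$\tau_{jt}(y)=\Big(\sum_{t'\ge t}\sum_{\ell\ge0}c_{(j,t',\ell)}(y)^2\Big)^{1/2}.$$
By Bessel's inequality, $\tau_{jt}$ is finite and $1$-Lipschitz, and $\tau_{jt}(y)\downarrow0$ as $t\to\infty$. Put
$$\mu_j=\sqrt{\epsilon_j}\,\delta e_j\min\{1,|\zeta_j|\},\qquad\nu_j=\mu_j\exp(-1/\epsilon_j).$$
Let $\chi_j(\tau)$ equal $1$ on $[0,\nu_j]$, $\epsilon_j\log(\mu_j/\tau)$ on $[\nu_j,\mu_j]$, and $0$ beyond $\mu_j$. Set
$$g_\beta(y)=|\zeta_j|\sqrt{\pi_\beta}\;h\Big(\frac{c_\beta(y)}{|\zeta_j|\sqrt{\pi_\beta}}\Big),\qquad\alpha_\beta(y)=\chi_j(\tau_{jt}(y))\,g_\beta(y),$$
and finally
$$\Phi(y)=\sum_{j,t}\zeta_j1_{B_{(j,t,0)}}+\sum_\beta\alpha_\beta(y)\frac{\zeta_j}{|\zeta_j|}\phi_{\beta^+}.$$

Let $I(y)=\{\beta\mid\alpha_\beta(y)\ne0\}$. For fixed $j$, the indices in $I(y)$ have $\tau_{jt}(y)<\mu_j$, so their values $c_\beta(y)^2$ sum to at most $\mu_j^2$. Each of these values exceeds $\delta^2|\zeta_j|^2e_j^2\sigma_\beta$. Hence
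$$\sigma(I(y))\le\sum_j\epsilon_j=\epsilon.\tag{9}$$
Moreover, $0\le g_\beta\le|c_\beta|$ gives $\sum_\beta\alpha_\beta(y)^2\le\sum_j\mu_j^2<\infty$. By (7), both series in the definition of $\Phi$ converge in $H$.

*Step 2. $\Phi$ is $\rho$-Lipschitz if $\epsilon$ is small.* Fix $y,y'\in H$, and put $D=\|y-y'\|$ and $I=I(y)\cup I(y')$. We write $\Delta$ for differences between values at $y$ and $y'$. For each $(j,t)$, let $y_{jt}$ be whichever of $y,y'$ has the smaller value of $\tau_{jt}$, and hence the larger value of $\chi_j$. Then
$$|\Delta\alpha_\beta|\le1_I(\beta)\,|\Delta g_\beta|+|\Delta(\chi_j\circ\tau_{jt})|\,g_\beta(y_{jt}).\tag{10}$$
We have $|\Delta g_\beta|\le\rho_1\langle|\psi_\beta|,|y-y'|\rangle$. By (8) and (9), the first term of (10) has $\ell^2$ norm at most $\rho_1(\sqrt{1+2\epsilon}+\sqrt{2\epsilon})D$.

For the second term, fix $j$, write $\tau_t=\tau_{jt}(y)$, and consider those $t$ with $y_{jt}=y$. The factor $|\Delta(\chi_j\circ\tau_{jt})|$ vanishes if $\tau_t\ge\mu_j$. Otherwise it is at most $\epsilon_jD/\max\{\tau_t,\nu_j\}$. Since $\sum_\ell g_{(j,t,\ell)}(y)^2\le\tau_t^2-\tau_{t+1}^2$, the squares of these terms sum to at most
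$$\epsilon_j^2D^2\sum_{t:\,\tau_t<\mu_j}\frac{\tau_t^2-\tau_{t+1}^2}{\max\{\tau_t^2,\nu_j^2\}}\le\epsilon_j^2D^2\int_0^{\mu_j^2}\frac{ds}{\max\{s,\nu_j^2\}}=\epsilon_j^2D^2\Big(1+\frac2{\epsilon_j}\Big)\le3\epsilon_jD^2.$$
The same bound holds for those $t$ with $y_{jt}=y'$. The sequence $\Delta\alpha$ is supported on $I$, and $\sigma_{\beta^+}=\sigma_\beta$. So (7) gives
$$\|\Delta\Phi\|\le\sqrt{1+2\epsilon}\,\Big[\rho_1\big(\sqrt{1+2\epsilon}+\sqrt{2\epsilon}\big)+\sqrt{6\epsilon}\Big]D.$$
This is at most $\rho D$ for small $\epsilon$.

*Step 3. The essential range has the stated property.* Fix $y$ and put $z=\Phi(y)$. Then $z=\sum_\beta\theta_\beta\zeta_j1_{B_\beta}$, where the $\theta_\beta$ are the constants
$$\theta_{(j,t,0)}=1,\qquad\theta_{\beta^+}=\chi_j(\tau_{jt}(y))\;h\Big(\frac{c_\beta(y)}{|\zeta_j|\sqrt{\pi_\beta}}\Big).$$
The set $J=\{\beta\mid\theta_\beta\ne0\}$ satisfies $\sum_Jp_\beta<\infty$. In particular, the sum for $z$ has finitely many nonzero terms a.e.

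Fix $(z^\circ,w^\circ)\in\Sigma$, $z'\in\mathbb R^m$ and $\gamma\in(0,1/3)$. The event $U=\{|z-z^\circ|<\gamma,\ |y-w^\circ|<\gamma\}$ has positive probability. By approximating $U$ in measure, we find $j$ with
$$|w_j-w^\circ|<\gamma,\quad|z^\circ+\zeta_j-z'|<\gamma,\quad\mathbb P(U\mid E_j)>1-\gamma,\quad\mathbb E\big[|y-w_j|\,\big|\,E_j\big]<3\gamma.$$
Choose a finite $J_0\subseteq J$ with $\sum_{J\setminus J_0}p_\beta<\gamma e_j$, and let $z_0$ be the part of the sum for $z$ indexed by $J_0$. Then choose $t$ so large that $\tau_{jt}(y)\le\nu_j$ and no set $B_{\beta'}$ with $\beta'\in J_0$ depends on any of the coordinates $i(j,t,\ell)$, $\ell\ge0$.

As $\ell\to\infty$, $c_{(j,t,\ell)}(y)$ tends to $0$ while $\pi_{(j,t,\ell)}$ stays constant. So there is a first $\ell$ for which $\beta=(j,t,\ell)$ satisfies $c_\beta(y)<\lambda|\zeta_j|\sqrt{\pi_\beta}$. For this index,
$$\theta_\beta=1\qquad\text{and}\qquad\mathbb E\big[|y-w_j|\,\big|\,B_\beta\big]<\lambda|\zeta_j|+3\gamma.$$

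On $B_\beta$ we have $z=z_0+\zeta_j$, except on the other sets $B_{\beta'}$ with $\beta'\in J\setminus J_0$. Their total probability given $B_\beta$ is at most $\sum p_{\beta'}/e_j<\gamma$. Also, by independence,
$$\mathbb P(|z_0-z^\circ|\ge\gamma\mid B_\beta)=\mathbb P(|z_0-z^\circ|\ge\gamma\mid E_j)\le\mathbb P(U^c\mid E_j)+\mathbb P(z\ne z_0\mid E_j)<2\gamma.$$
Thus $|z-z'|<2\gamma$ with probability greater than $1-3\gamma$ given $B_\beta$. Since $(z,y)\in\Sigma$ a.e., there is $(z_\gamma,w_\gamma)\in\Sigma$ with
$$|z_\gamma-z'|<2\gamma,\qquad|w_\gamma-w^\circ|\le\gamma+\frac{\lambda(|z'-z^\circ|+\gamma)+3\gamma}{1-3\gamma}.$$
Let $\gamma\to0$ and use that $\Sigma$ is closed. ∎

**Proof of Theorem 5:** (a) Let $S$ be a $\lambda$-Nadler set with $\rho\lambda<1$, and define $\Phi$ by (4). Start from a constant pair $(z^0,w^0)\in\widetilde S$. Put $z^{k+1}=\Phi(w^k)$. Let $w^{k+1}(\omega)$ be a measurably chosen point nearest to $w^k(\omega)$ in the compact set $\{w\mid(z^{k+1}(\omega),w)\in\widetilde S\}$. For $k\ge1$,
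$$\|w^{k+1}-w^k\|\le\lambda\|z^{k+1}-z^k\|\le\lambda\rho\|w^k-w^{k-1}\|.$$
So $w^k$ converges to some $w$. Since $S$ is closed, $(\Phi(w),w)\in\widetilde S$ a.e., which gives (5).

(b) Choose $\lambda$ with $1/\rho<\lambda<\lambda(L)$, and take $\Phi$ from Proposition 6. If $w$ satisfied (5), the essential range of $(\Phi(w),w)$ would lie in $\widetilde\Gamma$. It would define a $\lambda$-Nadler set, contrary to $\lambda<\lambda(L)$. ∎

Theorem 5 and Lemma 4(a) use only that $\Gamma$ is a closed subset of $Z\times\mathbb R^m$. We may therefore apply them to problem (1) with any such set in place of $\Gamma$.

## 4 Necessity of Harker's conditions

We now extract a convex set from a $1$-Nadler set. Definition 3 refers to the Euclidean metric, but solvability for all operators does not. This lets us change the metric.

**Lemma 7** *If $\lambda(L)=1$, there is a nonempty closed set $S\subseteq\Gamma$ with the following properties.*

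(a) *If $(x,v)\in S$, then $(x,0)\in S$.*

(b) *For every symmetric positive definite matrix $M$, every $(x,v)\in S$ and every $z\in\mathbb R^m$, there is $(x',v')\in S$ with*
$$x'+Mv'=z\quad\text{and}\quad(x'-x)^T(v'-v)\ge0.$$

**Proof:** Call a closed subset of $\Gamma$ *solvable* if (1), with this subset in place of $\Gamma$, has a solution for every strongly monotone Lipschitz $F$. The change of variables $(x,v)\mapsto(M^{-1/2}x,M^{1/2}v)$ preserves this class of operators. Applying Theorem 5 in the new variables, we see that for each fixed $M$, a closed set is solvable if and only if it contains a nonempty closed set satisfying (b) for that $M$.

By Lemma 4(a) and Zorn's lemma, there is a minimal $1$-Nadler set $S_0$. It is solvable, so for any $M$ it contains a nonempty closed set $S'$ satisfying (b) for $M$. Then $S'$ is solvable, so it contains a $1$-Nadler set. Minimality gives $S'=S_0$. Hence $S_0$ satisfies (b) for every $M$.

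Replacing $M$ by $tM$ shows that $\{(x,tv)\mid(x,v)\in S_0\}$ satisfies (b) for every $t>0$. Let $S$ be the closure of the union of these sets. It satisfies (a), and it satisfies (b) because $Z$ is compact. ∎

Fix such a set $S$, and let $Y=\{x\mid(x,0)\in S\}$. This is a nonempty compact subset of $Z$. We call a pair $(x',v')$ as in (b) a *response* to $z$ from $(x,v)$. In the norm defined by $M^{-1}$, the vector $x'-x$ is no longer than $z-(x+Mv)$. In particular, when $M=I$, a response $(x,v)$ to $y+u$ from $(y,0)$ satisfies
$$x=y+u-v,\qquad|v|^2\le u^Tv,\qquad|x-y|\le|u|.\tag{11}$$

For a game, a *deviation* from $x\in Z$ is a point $(y_i,x^{-i})$ with $y_i\in K_i(x^{-i})$. It need not lie in $Z$. On the other hand, every point of $Z$ that differs from $x$ in one player's strategy is a deviation from $x$.

**Lemma 8** *For every $y\in Y$ we have $L(y)-y\subseteq T_Y(y)$. If $L=K$ is the constraint map of a game, every deviation from a point of $Y$ lies in $Y$.*

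**Proof:** Let $u\in L(y)-y$, and let $(x_t,v_t)$ be a response to $y+tu$ from $(y,0)$ with $M=I$. As $t\downarrow0$ we have $x_t\to y$. Since $\Gamma$ is closed, every cluster point $\bar v$ of $v_t/|v_t|$, along those $t$ with $v_t\neq0$, satisfies $u^T\bar v\le0$. By (11), $|v_t|=o(t)$. Thus $x_t=y+tu+o(t)$ lies in $Y$, which proves the first claim.

Now let $\bar x\in Y$ and $\bar y_i\in K_i(\bar x^{-i})$. Michael's theorem [3] gives a continuous selection $s(y)\in K_i(y^{-i})$ on $Y$ that equals $\bar y_i$ on the closed set $\{y^{-i}=\bar x^{-i}\}$. Consider the continuous vector field with $i$th block $s(y)-y_i$ and all other blocks zero. By the first claim, it is tangent to $Y$.

By Nagumo's theorem [3], this field has a trajectory that starts at $\bar x$ and stays in $Y$. Along it, $y^{-i}$ is constant, so $y_i(t)=\bar y_i+e^{-t}(\bar x_i-\bar y_i)$. Letting $t\to\infty$ gives $(\bar y_i,\bar x^{-i})\in Y$. ∎

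**Theorem 9** *Suppose Assumption 1 holds, together with one of the following conditions.*

(R1) *$L=K$ is the constraint map of a game, and $Z$ is convex.*

(R2) *$L=K$ is the constraint map of a game, and $\operatorname{int}K_i(x^{-i})\ne\emptyset$ for all $i$ and all $x\in Z$.*

(R3) *$\operatorname{int}L(x)\ne\emptyset$ for all $x\in Z$, and $x\in\operatorname{int}L(x)$ for all $x\in\operatorname{int}Z$.*

*Then the following are equivalent.*

(i) *The pointwise QVI has a solution for every strongly monotone Lipschitz $F$.*

(ii) *$\lambda(L)=1$.*

(iii) *$L$ has a Harker set.*

*Under (R1) or (R2), they are also equivalent to:*

(iv) *There is a nonempty closed convex set $A$ such that $K_i(x^{-i})=\{y_i\mid(y_i,x^{-i})\in A\}$ for all $i$ and all $x\in A$.*

**Proof:** Theorem 5 gives (i)⇔(ii), and Lemma 4(b) gives (iii)⇒(ii). Under (iv), each element of $K(x)-x$ is a sum of elements of $A-x$, so (iii) holds; this is the result of [8]. We assume (ii) and construct $A$.

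*Step 1. Under (R3), $Y$ is locally convex.* Fix $\bar y\in Y$. Let $\xi$ be a unit vector pointing from $\bar y$ to an interior point of $L(\bar y)$. Since $\Gamma$ is closed, there is $c\in(0,1/2)$ such that
$$\xi^Tv\le-2c|v|\quad\text{for all }(x,v)\in\Gamma\text{ with }x\text{ near }\bar y.$$
Let $y\in Y$ be near $\bar y$, let $t>0$ be small, and let $|\xi'-\xi|<c$. With $u=t\xi'$, (11) forces $v=0$, so $y+t\xi'\in Y$. As $\xi'$ ranges over an open set, we obtain
$$y+t\xi'\in\operatorname{int}Y.\tag{12}$$

Now take $M=\xi\xi^T+c^2I$. We claim that
$$(x,v)\in S,\quad z=x+Mv\in Y,\quad x\text{ and }z\text{ near }\bar y\quad\Longrightarrow\quad v=0.\tag{13}$$
Suppose $v\ne0$, and put $t=-\xi^Tv\ge2c|v|$. Then $x=z+t\xi'$ with $\xi'=\xi-c^2v/t$. Here $|\xi'-\xi|\le c/2$, and $t$ is small because $x$ is near $z$. By (12), $x\in\operatorname{int}Y\subseteq\operatorname{int}Z$. Condition (R3) gives $N_{L(x)}(x)=\{0\}$, a contradiction. This proves (13).

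Let $y^0,y^1\in Y$ be near $\bar y$, and let $y$ lie on the segment between them. Using $M$, take a response $(x,v)$ to $y$ from $(y^0,0)$, and then a response to $y^1$ from $(x,v)$. The first components of both responses are near $\bar y$. By (13), the second response is $(y^1,0)$. Hence
$$v^T(x-y^0)\ge0\quad\text{and}\quad v^T(x-y^1)\ge0.$$
It follows that $0\le v^T(x-y)=-v^TMv$. So $v=0$ and $y=x\in Y$.

*Step 2. Under (R3), (iii) holds.* Let $A$ be a connected component of $Y$. By Step 1, it is closed, relatively open in $Y$, and locally convex. A closed, connected, locally convex subset of $\mathbb R^m$ is convex, by the Tietze–Nakajima theorem [19]. For $y\in A$, Lemma 8 gives $L(y)-y\subseteq T_Y(y)=T_A(y)$.

*Step 3. Under (R2), (iv) holds.* If $x\in\operatorname{int}Z$, every small change of one player's strategy is a deviation, so $x\in\operatorname{int}K(x)$. Thus (R3) holds, and we may take $A$ from Step 2. The segment from $x\in A$ to any deviation consists of deviations. It lies in $Y$ by Lemma 8, and hence in $A$. Together with $A\subseteq Z$, this gives (iv).

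*Step 4. Under (R1), (iv) holds.* Each point of $Z$ lies in the relative interior of exactly one face of $Z$. Choose $y\in Y$ whose face $E$ has the largest dimension. Let $W$ be the span of all $u$ for which $y+u$ is a deviation from $y$. Then $W$ is a product of subspaces of the spaces $\mathbb R^{m_i}$.

For each such $u$, Lemma 8 puts both $y+u$ and $y+u/2$ in $Y$. The face of $y+u/2$ contains $y$ and $y+u$. It therefore contains $E$, and by maximality it equals $E$. So $y+W\subseteq\operatorname{aff}E$. The convex set $A=Z\cap(y+W)$ thus has affine hull $y+W$, and $y\in\operatorname{ri}A$.

Each point of $\operatorname{ri}A$ has a product neighbourhood in $y+W$ that lies in $A$. Any two points of this neighbourhood are joined by a sequence of deviations. By Lemma 8, $Y\cap\operatorname{ri}A$ is open in $\operatorname{ri}A$. It is also closed and nonempty, so $A\subseteq Y$.

Finally, let $x+u$ be a deviation from $x\in A$. Then $x+u\in Y\subseteq Z$. Write $y=(1-t)p+tx$ with $p\in A$ and $t\in(0,1)$. Convexity gives $y+tu\in Z$, so $y+tu$ is a deviation from $y$. Hence $u\in W$ and $x+u\in A$, which proves (iv). ∎

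The operator supplied by Theorem 5(b) need not be the map of the players' partial gradients. It can be realized by costs if one adds a player who sets prices. The partial gradients of the enlarged game remain strongly monotone.

**Corollary 10** *Let $K$ satisfy Assumption 1 and either (R1) or (R2), and suppose (iv) fails. Then there is a game with no equilibrium in which the players of $\mathcal N$ choose $L^2$ strategies subject to $K$ pointwise, and one further player chooses $u\in H$ freely. Each cost is a strongly convex quadratic in the player's own strategy, and the map of partial gradients is strongly monotone and Lipschitz.*

**Proof:** Take $F\in\mathcal F_\rho$ for which (1) has no solution, with $a$ as in (2). Give player $i$ the cost $\frac a4\|x_i\|^2+\langle u_i,x_i\rangle$, and give the new player the cost $\frac1a\|u+\frac a2x-F(x)\|^2$. At an equilibrium, $u=F(x)-\frac a2x$, so $x$ would solve (1).

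The map of partial gradients is Lipschitz. Its increment, paired with $(\Delta x,\Delta u)$, is
$$\tfrac a2\|\Delta x\|^2+\tfrac2a\|\Delta u\|^2+\tfrac2a\langle\Delta u,a\Delta x-\Delta F\rangle.$$
By (2), the last term is at least $-2\sqrt{1-a^{-2}}\,\|\Delta x\|\|\Delta u\|$. This proves strong monotonicity. ∎

**Example 1.** Let $K_1=[0,1]$ and $K_2(x_1)=[0,1+\eta x_1]$, where $\eta>0$. Lemma 4(c) applies. The map $2x(z)-z$ is piecewise affine, with Jacobians $\operatorname{diag}(\pm1,\pm1)$ and $\begin{pmatrix}1&0\\2\eta&-1\end{pmatrix}$. Hence
$$\lambda(K)=\eta+\sqrt{1+\eta^2}.$$
Existence holds throughout $\mathcal F_\rho$ if $\rho<\sqrt{1+\eta^2}-\eta$, and fails for some operator if $\rho$ is larger. □

**Example 2.** Let two players share the nonconvex constraint $C=\{x\in[0,2]^2\mid x_1x_2\le1\}$. Assumption 1 and (R2) hold. Any two points of $C$ are joined by a sequence of deviations, so the only candidate in (iv) is $C$ itself. Thus (iv) fails, and so does (i). □

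The next example shows that Assumption 1 alone does not give (ii)⇒(iii). Its geometry comes from the null subalgebras of the split octonions, which describe a rolling ball with $G_2$ symmetry; see Agrachev [1] and Baez and Huerta [5]. The verification needs none of that theory.

**Example 3.** Identify $\mathbb R^6$ with $\mathbb C^3$, and put
$$[x,y]=x_1\bar y_1+x_2\bar y_2-x_3\bar y_3,\qquad x*y=\operatorname{diag}(1,1,-1)\,\overline{x\times y},$$
where $\times$ is the complex bilinear cross product. The usual cross product identities give
$$[x*u,x]=[x*u,u]=0,\qquad x*(x*u)=[x,x]u-[u,x]x.$$
Let $Z=\{x\mid[x,x]=1,\ |x_3|\le1\}$, which is compact. For $x\in Z$, define
$$D(x)=\{u\mid x*u=u\},\qquad L(x)=\{y\in x+D(x)\mid|y_3|\le1\}.$$
Put $L(x)=\emptyset$ for $x\notin Z$.

The map $u\mapsto x*u$ is a conjugate-linear involution of the two-dimensional complex space $\{u\mid[u,x]=0\}$. So $D(x)$ is a real plane that depends continuously on $x$, and $D(x)\cap iD(x)=\{0\}$. On $D(x)$ we have $[u,x]=[u,u]=0$. It follows that $L(x)\subseteq Z$ and that $u\mapsto u_3$ maps $D(x)$ isomorphically onto $\mathbb C$. Thus $L(x)$ is a continuously varying disc parametrized by $y_3$, and Assumption 1 holds.

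The condition $y-x\in D(x)$ reads $x*y=y-x$, which is symmetric in $x$ and $y$. Hence
$$y\in L(x)\iff x\in L(y).\tag{14}$$

We show that $\lambda(L)=1$. Fix $(x,v)\in\Gamma$ and $z\in\mathbb C^3$. Send each $y\in L(x)$ to the point of $L(x)$ that has the same third coordinate as the projection of $z$ onto $L(y)$. By Brouwer's theorem, this map has a fixed point $x'$. Points of $L(x')$ are determined by their third coordinates, so $x'$ is the projection of $z$ onto $L(x')$. Therefore $(x',v')\in\Gamma$ with $v'=z-x'$. By (14), $v^T(x'-x)\le0$ and $v'^T(x-x')\le0$. Adding these inequalities shows that $\Gamma$ is a $1$-Nadler set.

Suppose that $A$ were a Harker set, and let $V$ be the subspace parallel to its affine hull. Since $A\subseteq Z$, we have $[u,u]=0$ on $V$. So $u\mapsto u_3$ is injective on $V$, and $\dim V\le2$. For $x\in\operatorname{ri}A$, Definition 2 gives $D(x)\subseteq V$, and hence $D(x)=V$.

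For small $u,u'\in V$, we then have $(x+u')*u=u=x*u$, so $u'\times u=0$. Thus $V$ is a complex line, contrary to $D(x)\cap iD(x)=\{0\}$. So $L$ has no Harker set, although its pointwise QVI is solvable for every strongly monotone Lipschitz operator. □

## 5 Finite replicas

Replace $[0,1]$ by $n$ points, and give $H_n=(\mathbb R^m)^n$ the Euclidean norm. In Examples 1 and 2, the resulting QVI has a solution for every continuous $F$, by [7]. The threshold now governs the cost of finding one.

Call $F:H_n\to H_n$ *admissible* if $F\in\mathcal F_\rho$ and $\|F(0)\|\le\sqrt n$. An *$\varepsilon$-solution* is a pair $(x,v)$ with $(x_i,v_i)\in\Gamma$ for $i=1,\dots,n$ and $\|F(x)+v\|\le\varepsilon$. In this section and the Appendix, $i$ indexes replicas. A method knows $L$ and $\rho$, and may evaluate $F$ at any point. Only evaluations of $F$ are counted.

**Theorem 11** *Suppose Assumption 1 holds, and let $\rho\in(0,1)$.*

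(a) *If $\rho\lambda(L)<1$, then for each $\varepsilon\in(0,1]$ a deterministic method finds an $\varepsilon$-solution for every admissible $F$ with at most $C\log(2n/\varepsilon)$ evaluations. The constant $C$ depends only on $L$ and $\rho$.*

(b) *If $\rho\lambda(L)>1$, there is $c>0$ such that, for all large $n$, no deterministic method finds a $1$-solution for every admissible $F$ with fewer than $n^c$ evaluations.*

**Proof:** Part (b) is proved in the Appendix. For (a), take a $\lambda$-Nadler set $S$ with $\rho\lambda<1$. We maintain a pair $(z,w)$ with $(z_i,w_i)\in\widetilde S$ for all $i$. Put $r=\|z-\Phi(w)\|$, $x=(z+w)/2$ and $v=(z-w)/2$. Starting from a constant pair gives $r=O(\sqrt n)$.

The solution $u$ of $u+F(u)=w$ satisfies $\Phi(w)=2u-w$ and $\|x-u\|=r/2$. Run $k$ steps of (3) from $x$, obtaining $u^k$, and put $z'=2u^k-w$. Then $\|z'-\Phi(w)\|\le\rho^kr$. Choose $w'$ coordinatewise by Definition 3. The new value of $r$ is at most
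$$\big(\rho^k+\rho\lambda(1+\rho^k)\big)r.$$
For a large fixed $k$, this factor is less than $1$. Finally, $F(x)+v=F(x)-F(u)+x-u$ has norm $O(r)$. ∎

Under (R1), (R2) or (R3), Theorems 9 and 11 give a dichotomy. If $L$ has a Harker set, the logarithmic bound holds for every $\rho$. Otherwise the polynomial lower bound holds for all $\rho$ close to $1$.

## 6 Concluding remarks

Kulkarni and Shanbhag showed that Harker's condition, once modified, covers every convex shared-constraint game. Under Assumption 1 and either (R1) or (R2), we have shown that such games are the only source of solvability for all strongly monotone Lipschitz operators in the pointwise problem. They are also the only source of logarithmic evaluation complexity at every conditioning. For other maps satisfying Assumption 1, the constant $\lambda(L)$ says how much of the theory survives.

Several questions remain. We do not decide the boundary case $\rho\lambda(L)=1$. The operators in our negative results are nonlinear and couple different replicas, and we do not know whether affine operators would suffice. We also do not know whether the lower bound can be made exponential, or whether a game satisfying neither (R1) nor (R2) can behave like Example 3.

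## A Proof of Theorem 11(b)

We build a finite version of the map of Proposition 6 while the method runs, using a resisting oracle in the manner of Nemirovski and Yudin [15]. Fix $\lambda$ with $1/\rho<\lambda<\lambda(L)$, and take $\rho_1,\delta,h$ as in (6).

Suppose (b) is false. Then for every integer $k\ge1$ there are arbitrarily large $q$, each with some $n\ge q^{10(k+1)}$, for which a method succeeds on $H_n$ with fewer than $q$ evaluations. We will construct a $\lambda$-Nadler set, which is a contradiction.

Fix $k$ and put $\gamma=1/k$. Let $\mathcal G$ be a finite $\gamma$-net of the ball of radius $k$ in $\mathbb R^{2m}$. Let $\mathcal D$ be a finite $\gamma$-net of the ball of radius $k$ in $\mathbb R^m$, with $0\notin\mathcal D$. Put
$$b_s=q^{10(k+1-s)},\qquad s=0,\dots,k+1.$$
Below, $q$ is large, and implied constants do not depend on $q$ or $n$.

*Step 1. The oracle.* We maintain a map $\Phi:H_n\to H_n$, initially zero, and a set $Q$ of recorded points, initially empty. On receiving a query $x$, we do the following for each *level* $s=1,\dots,k$ in turn.

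Solve $w^c+\Phi(w^c)=2x$ for the current $\Phi$, and put $z^c=\Phi(w^c)$. For each $(p,\zeta)\in\mathcal G\times\mathcal D$, let
$$E=\{i\mid|(z^c_i,w^c_i)-p|\le3\gamma\}.$$
If $|E|\ge q^8b_s$, create a *chain* of disjoint blocks $B_0,\dots,B_{q^3-1}\subseteq E$, each of size $b_s$. The blocks must avoid:

- all coordinates used by existing chains of level at least $s$;
- all $i$ with $|w_i-w^c_i|>\delta|\zeta|$ for some $w\in Q$ such that $\|w-w^c\|\le2q^3\sqrt{b_s}$.

These rules exclude $O(q^4b_s)$ and $O(q^7b_s)$ coordinates respectively, so the blocks can be chosen. Put
$$d_\ell(y)=\frac1{b_s}\sum_{i\in B_\ell}|y_i-w^c_i|,\qquad\chi(y)=\min\Big\{1,\Big(2-\frac{\|y-w^c\|}{q^3\sqrt{b_s}}\Big)_+\Big\}.$$
Add to $\Phi$ the map $y\mapsto\zeta\sum_\ell\theta_\ell(y)1_{B_\ell}$, where
$$\theta_0(y)=\min\Big\{1,\frac{\operatorname{dist}(y,Q)}{q\sqrt{b_s}}\Big\},\qquad\theta_{\ell+1}(y)=\chi(y)\,h\big(d_\ell(y)/|\zeta|\big).$$
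Here $Q$ is the set recorded so far, and $\theta_0=1$ if $Q$ is empty. The added map vanishes on $Q$.

After level $k$, solve $w+\Phi(w)=2x$, answer $F(x)=w-x$, and record $w$ in $Q$. Later additions do not change this answer.

*Step 2. At every stage, $\Phi$ is $\rho$-Lipschitz.* Within one chain, the variation of $\theta_0$ and $\chi$ contributes $O(1/q)$ to the Lipschitz constant. Each level has $O(q)$ chains, with disjoint supports. These contributions therefore total $O(q^{-1/2})$.

Put $\phi_B=1_B/\sqrt{|B|}$. The variation of the factor $h$ changes the coefficient of $\phi_{B_{\ell+1}}$ by a vector of length at most $\rho_1\langle\phi_{B_\ell},|\Delta y|\rangle$, where $|\Delta y|=(|\Delta y_i|)_i$. Blocks of one level are disjoint. For a block $B$ of level $s$ and any $s'<s$,
$$\sum_{B'\text{ of level }s'}\langle\phi_B,\phi_{B'}\rangle^2\le b_s/b_{s'}\le q^{-10}.$$
There are $O(q^4)$ blocks, so the Gram matrix of the $\phi_B$ has norm $1+o(1)$. The Lipschitz constant of $\Phi$ is therefore at most $\rho_1+o(1)\le\rho$.

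The chains added at level $s$ change $\Phi(w^c)$ only through their terms $\theta_0$, and hence by $O(\sqrt{b_s})$. Later levels make smaller changes. So the point $w$ recorded for a query and the centre $w^c$ used for it at level $s$ satisfy
$$\|w-w^c\|=\|\Phi(w)-z^c\|=O(\sqrt{b_s}).\tag{15}$$

*Step 3. The output.* Let $(x,v)$ be the output of the method, and process $x$ as one more query. From now on, $\Phi$ and $F$ denote the final maps. The chains use $O(q^4b_1)$ coordinates, and each coordinate lies in at most one block of each level. Thus $\sup\|\Phi\|=O(q^2\sqrt{b_1})\le\sqrt n$. Since $F(0)=-\Phi(F(0))$, the operator $F$ is admissible, and $(x,v)$ is a $1$-solution.

Put $y=x+F(x)$ and $z=\Phi(y)=x-F(x)$. For $1\le s\le k+1$, define
$$\Sigma^k_s=\{p\in\mathbb R^{2m}\mid\text{at least }q^9b_s\text{ indices }i\text{ satisfy }|(z_i,y_i)-p|\le\gamma\}.$$
At most $2/\gamma^2$ of the pairs $(z_i,y_i)$ are farther than $\gamma$ from $\widetilde\Gamma$. So every point of $\Sigma^k_s$ is within $2\gamma$ of $\widetilde\Gamma$.

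At least $n/2$ coordinates are unused, and for these $(z_i,y_i)=(0,2x_i)$. By the pigeonhole principle, $\Sigma^k_1$ meets $\{0\}\times2Z$.

*Step 4. Passing to the next level.* Let $s\le k$, let $p^\circ=(z^\circ,w^\circ)\in\Sigma^k_s$ with $|p^\circ|\le k$, and let $\zeta\in\mathcal D$. We claim that some $(z',w')\in\Sigma^k_{s+1}$ satisfies
$$|z'-z^\circ-\zeta|\le6\gamma,\qquad|w'-w^\circ|\le(1+\gamma)\lambda|\zeta|+5\gamma.\tag{16}$$

Consider the first query whose recorded point is at distance less than $q\sqrt{b_s}$ from $y$. There is one, since $y$ is itself recorded. Let $(z^c,w^c)$ be its centre at level $s$. By (15),
$$\|y-w^c\|+\|z-z^c\|=O(q\sqrt{b_s}).\tag{17}$$
Hence $(z_i,y_i)$ and $(z^c_i,w^c_i)$ are within $\gamma$ of each other for all but $O(q^2b_s)$ indices. Choose $p\in\mathcal G$ within $\gamma$ of $p^\circ$. Its set $E$ had at least $q^8b_s$ elements, so a chain was created for $(p,\zeta)$.

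For this chain, $\theta_0(y)=1$ by the choice of the query, and $\chi(y)=1$ by (17). Again by (17), only $O(q^2)$ of its $q^3$ blocks have $d_\ell(y)\ge\lambda|\zeta|$. The first block $B_\ell$ with $d_\ell(y)<\lambda|\zeta|$ has $\theta_\ell(y)=1$.

We compare $z$ and $z^c$ on $B_\ell$.

- Other chains of level $s$ miss $B_\ell$. So do chains of level below $s$ that were created later.
- Chains of level above $s$ use $O(q^4b_{s+1})=o(b_s)$ coordinates in total.
- Chains of level below $s$ that were created earlier have coefficients that are $O(b_{s-1}^{-1/2})$-Lipschitz. By (17), these coefficients differ by $o(1)$ between $w^c$ and $y$.

So $z_i=z^c_i+\zeta+o(1)$ for all but $o(b_s)$ indices of $B_\ell$.

By Markov's inequality, a fraction at least $\gamma/(1+\gamma)$ of the indices in $B_\ell$ satisfy $|y_i-w^c_i|\le(1+\gamma)\lambda|\zeta|$. On $B_\ell$, the pairs $(z^c_i,w^c_i)$ are within $4\gamma$ of $p^\circ$. Thus a fixed positive fraction of $B_\ell$ satisfies
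$$|z_i-z^\circ-\zeta|\le5\gamma,\qquad|y_i-w^\circ|\le(1+\gamma)\lambda|\zeta|+4\gamma.$$
Cover this region by $O(1)$ balls of radius $\gamma$. One of them contains at least $b_s/q=q^9b_{s+1}$ of these pairs. Its centre satisfies (16).

*Step 5. The limit.* For each $k$, choose $q$ large enough for Steps 1–4. By a diagonal argument and [17, Theorem 4.18], we may pass to a subsequence of $k$ along which, for every $s$, the sets $\Sigma^k_s$ converge in the Painlevé–Kuratowski sense to a possibly empty set $\Sigma_s$.

By Step 3, $\Sigma_s\subseteq\widetilde\Gamma$ and $\Sigma_1\ne\emptyset$. By (16), for every $(z^\circ,w^\circ)\in\Sigma_s$ and $z'\in\mathbb R^m$, there is $(z',w')\in\Sigma_{s+1}$ with $|w'-w^\circ|\le\lambda|z'-z^\circ|$. The closure of $\bigcup_s\Sigma_s$ therefore defines a $\lambda$-Nadler set. This contradicts $\lambda<\lambda(L)$. ∎
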